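# Sharp limits for self-contained and stable lower bounds on the number of false joint null hypotheses under short-range dependence

Claude

*Autonomous unpublished manuscript*

## SUMMARY

In a two-sample problem with $m$ variables, let $m_1$ be the least number of variables whose removal leaves the same joint distribution in both classes. We determine how much of $m_1$ can be certified from $n$ observations when $n^{-1}\log m\to r\in[0,\infty]$. We assume that, apart from an arbitrarily small fraction, the variables form independent blocks of finitely many regular types, as in a stationary Gaussian field of finite range. Consider lower confidence bounds that treat the variables symmetrically and whose level depends on the null variables alone, as in permutation-based closed testing. Up to $o(m)$, and away from critical values of $r$, the best such bound equals the least number of variables that meets every non-null set with multivariate mutual information at least $r$. A single permutation estimator, valid in finite samples under arbitrary dependence, attains this limit. Symmetric bounds with bounded sensitivity to each variable obey a second, sometimes larger, limit, which is attained under exact block independence. We also find the sharp threshold, for both classes of bounds, for counting $m^{1-\beta}$ pure $k$-way interactions among otherwise independent variables.

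*Some key words:* Closed testing; Interaction; Multivariate mutual information; Number of false null hypotheses; Permutation test.

## 1 INTRODUCTION

A study that compares many variables between two classes can often say how many of them are affected, even when it cannot say which. Meinshausen & Bühlmann (2005) made this precise by asking for an estimator with
$$\mathrm{pr}(\hat m_1\le m_1)\ge 1-\alpha \tag{1.1}$$
under arbitrary dependence. They defined $m_1$ through the joint distribution, as the least number of variables that must be removed before the others no longer depend on the class. Two genes whose correlation changes thus contribute to $m_1$ even if neither changes marginally. Their estimator, however, is built from marginal tests, and their consistency theorem assumes that every false null hypothesis is visible in its own margin. This leaves open how much of $m_1$ itself can be certified.

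Here we answer that question under short-range dependence, in the sense of Assumption 2 below. Each set $C$ of variables has a strength $s(C)$, its multivariate mutual information within classes. Let $m_1(t)$ be the least number of variables that meets every non-null set of strength at least $t$. We construct an estimator that satisfies (1.1) for all distributions and that, if $n^{-1}\log m\to r$, certifies $m_1(t)-o(m)$ false null hypotheses for every $t>r$. Our main result is that no self-contained bound certifies more than $m_1(r)+o(m)$. A bound is self-contained if it treats the variables symmetrically and its level depends only on the null variables. Both statements hold for each sequence of distributions considered, and not only in a minimax sense.

At $r=0$ all of $m_1$ can be certified. At $r=\infty$, the regime studied by Meinshausen & Bühlmann, only the marginal effects can. In between, whether a fixed interaction can be counted depends on how strongly its variables depend on each other, and not on how much the classes differ. We also show that self-contained bounds can be strictly improved upon, and we find the corresponding limit for bounds with bounded sensitivity to each variable. Finally, for pure interactions among otherwise independent variables, we treat the case $m_1/m\to0$ that Meinshausen & Bühlmann proposed for further research.

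Earlier results on the power of bounds satisfying (1.1) concern marginal effects; see Meinshausen & Rice (2006) and Cai et al. (2007) under independence, and Jeng (2023) under dependence. Permutation bounds were developed further by Hemerik & Goeman (2018) and Hemerik et al. (2019). Goeman et al. (2021) showed that admissible simultaneous bounds come from closed testing, which describes their form but not their size.

The strength $s(C)$ originates in Csiszár & Narayan (2004) and was used for clustering by Chan et al. (2016). It is known to govern the recovery of hidden correspondences; see Dai et al. (2019) for two databases and Wang & Hu (2026), the work closest to ours, for several. Correlation can be detected far below the recovery threshold (Jiao et al., 2025), so failure of recovery does not imply a limit for (1.1). The new step is a stochastic domination result, Lemma A3: in the sense of stochastic order, a sample of sufficiently weak blocks contains an almost equally large sample in which the parts of the blocks are independent.

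## 2 METHODS

### 2.1 *Setting and notation*

Let $P_0,P_1$ be distributions on $\mathbb R^m$. The data form an $n\times m$ matrix with independent rows, row $i$ having distribution $P_{y_i}$ for a fixed label $y_i\in\{0,1\}$. There are $n_y$ rows in class $y$. Write $P_{y,C}$ for the marginal distribution on $C\subseteq\{1,\ldots,m\}$, and call $C$ null if $P_{0,C}=P_{1,C}$.

For a family $\mathcal F$ of nonempty sets, let $\tau(\mathcal F)$ be the least size of a set that meets every member of $\mathcal F$. Subsets of null sets are null, so
$$m_1=m-\max\{|C|:C\text{ null}\}=\tau\{C:C\text{ non-null}\}.$$

Let $\nu_0,\nu_1$ be the limiting class proportions and $D$ the Kullback–Leibler divergence. For a partition $\mathcal P$ of $C$, put
$$I(\mathcal P)=\sum_{y=0}^1\nu_y\,D\Big(P_{y,C}\,\Big\|\bigotimes_{B\in\mathcal P}P_{y,B}\Big),\qquad s(C)=\min_{|\mathcal P|\ge2}\frac{I(\mathcal P)}{|\mathcal P|-1}, \tag{2.2}$$
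with $s(C)=\infty$ if $|C|=1$. For $t\in[0,\infty]$, define
$$m_1(t)=\tau\{C:C\text{ non-null},\ s(C)\ge t\}. \tag{2.3}$$
This is nonincreasing in $t$, and $m_1(0)=m_1$.

By a *bound* we mean a Borel function $\tilde m_1$ of the data that does not depend on the order of the columns. Thus it is not known in advance which variables belong together. A bound is *valid* if (1.1) holds for all $P_0,P_1$. It is *self-contained* if
$$\mathrm{pr}(\tilde m_1\le m-|\mathcal S|)\ge1-\alpha \tag{2.4}$$
for every random matrix and every fixed set $\mathcal S$ of columns on which the rows are independent and identically distributed. Nothing is assumed in (2.4) about the other columns. The name follows Goeman & Bühlmann (2007).

Self-contained bounds are valid. They include every symmetric closed testing bound (Goeman & Solari, 2011) in which each set is tested at level $\alpha$ using its own columns only, whatever the test. They also include the permutation methods of Westfall & Young (1993), Hemerik & Goeman (2018) and Hemerik et al. (2019), applied with a common marginal test and all permutations.

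### 2.2 *A simple example*

Let all variables be standard normal. Suppose that $2m_1$ of them form independent Gaussian pairs, with correlation $\rho_y\in(-1,1)$ in class $y$, and that the others are independent. Let $\rho_0\ne\rho_1$, $\nu_0=\nu_1=1/2$ and $m_1/m\to\kappa>0$. Every marginal null hypothesis is true, and each pair has strength
$$s=-\tfrac14\log\{(1-\rho_0^2)(1-\rho_1^2)\}.$$
Theorems 2 and 3 below show that a self-contained bound can certify nearly all of $m_1$ if $r<s$, and only a vanishing fraction if $r>s$.

The obstacle is the requirement of a guaranteed level. A row sum has variance $m+2\rho_ym_1$, so someone who knew the model and the two correlations could estimate $m_1/m$ consistently whenever $n\to\infty$.

### 2.3 *Confidence interval*

Set aside $\lceil n^{1/2}\rceil$ observations from each class, assuming that each class has more than this. Call these the second part of the sample, and the remaining $n'$ observations the first part.

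For an integer $d\ge1$, discretise every entry with the cut points $j2^{-d}$, $|j|\le d2^d$. Let $\hat s(C)$ be the strength (2.2) computed from the empirical distributions and class proportions of the discretised first part. For $u\in U_d=\{1/d,2/d,\ldots,d,\infty\}$, the candidate sets are
$$\mathcal E=\{C:1\le|C|\le d,\ \hat s(C)\ge u\}.$$

Let $\pi$ be a permutation of the labels in the second part. Let $\Delta^\pi(C)$ be the total variation distance between the two resulting empirical distributions of the discretised variables in $C$. Put
$$\mathcal F^\pi=\{C\in\mathcal E:\Delta^\pi(C)\ge1/d\},\qquad R^\pi_{d,u}=\tau(\mathcal F^\pi).$$
We omit $\pi$ when it is the identity. Let $G_{d,u}$ be the least integer that is exceeded by $R_{d,u}^\pi$ for at most a fraction $\alpha_d=\alpha2^{-d}/(d^2+1)$ of all $\pi$. The proposed estimator is
$$\hat m_1=\max_{d\le n}\ \max_{u\in U_d}\ (R_{d,u}-G_{d,u})_+ . \tag{2.5}$$

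Like the estimator of Meinshausen & Bühlmann, it subtracts a permutation quantile from a measure of the rejections. That measure is now the size of a smallest cover of the rejected sets. Such covers also appear in Goeman & Solari (2011) and Organ et al. (2026). Computing $\tau$ is hard in general, and we make no claim of computational efficiency.

**Theorem 1.** *The bound $\hat m_1$ is self-contained. In particular, $[\hat m_1,m]$ is a $(1-\alpha)$ confidence interval for $m_1$ under arbitrary dependence.*

*Proof.* Let $\mathcal S$ be as in (2.4), fix $d$ and $u$, and put $V^\pi=\tau\{C\in\mathcal F^\pi:C\subseteq\mathcal S\}$. Every other member of $\mathcal F^\pi$ meets the complement of $\mathcal S$, so
$$V^\pi\le R^\pi_{d,u}\le m-|\mathcal S|+V^\pi .$$
The variables $V^\pi$ depend only on the columns in $\mathcal S$, whose rows are exchangeable. Hence $V$ exceeds the upper $\alpha_d$-quantile of $V^\pi$ with probability at most $\alpha_d$, and this quantile is at most $G_{d,u}$. Thus $\mathrm{pr}(R_{d,u}-G_{d,u}>m-|\mathcal S|)\le\alpha_d$. Summing over $u$ and $d$ gives (2.4). $\square$

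### 2.4 *Asymptotic power and optimality*

Call a distribution $Q$ of a vector $X\in\mathbb R^b$ *regular* if it has the following two properties.

(i) It has a density $c$ with respect to the product of its univariate marginals, and $E_Q(c^a)<\infty$ for some $a>0$.

(ii) There is $q\in(1,2)$ such that $\|E\{f(X_U)\mid X_V\}\|_2\le\|f(X_U)\|_q$ for all disjoint sets $U,V$ and all bounded measurable $f$.

Nondegenerate Gaussian distributions are regular; (ii) is the inequality of Nelson (1973) in canonical coordinates. So are distributions on a finite product set that give every point positive probability (Ahlswede & Gács, 1976). By Jensen's inequality, regularity is preserved under measurable transformations of the individual components.

*Assumption 1.* As $n\to\infty$, we have $m\to\infty$, $n_y/n\to\nu_y\in(0,1)$ and $n^{-1}\log m\to r\in[0,\infty]$.

*Assumption 2.* For every $\epsilon>0$ there is a finite list of pairs $(Q_0,Q_1)$ of regular distributions with the following property. For all large $n$, after removal of at most $\epsilon m$ exceptional variables, the variables split into blocks that are independent in each class, and each block has a pair of distributions from the list.

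The exceptional variables are arbitrary, and neither the blocks nor the list are known. Assumption 2 holds, for example, if each class is a fixed nondegenerate stationary Gaussian field of finite range, observed on a growing cube of a lattice. One cuts the cube into large subcubes separated by thin corridors.

**Theorem 2.** *Under Assumptions 1 and 2, let $t>r$ or $t=r=\infty$. Then, for every $\epsilon>0$,*
$$\mathrm{pr}\{\hat m_1\ge m_1(t)-\epsilon m\}\to1.$$

**Theorem 3.** *Under Assumptions 1 and 2, every sequence of self-contained bounds satisfies, for every $\epsilon>0$,*
$$\limsup_{n\to\infty}\ \mathrm{pr}\{\tilde m_1>m_1(r)+\epsilon m\}\le\alpha .$$

Proofs are given in the Appendix. Suppose that $m_1(t)/m$ has a limit $\kappa(t)$ for each $t$. The two theorems then match if $r=\infty$ or if $\kappa$ is right-continuous at $r$, which excludes at most countably many values. For such $r$, every self-contained competitor satisfies
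$$\limsup_{n\to\infty}\ \mathrm{pr}(\tilde m_1>\hat m_1+\epsilon m)\le\alpha ,$$
even if it was designed for the true list of block distributions.

The two extreme cases are simple to describe. Within a regular block, sets of two or more variables have finite strength. Hence $m_1(\infty)$ differs by $o(m)$ from the number of false marginal null hypotheses. On the other hand, a minimal non-null set has positive strength, since a union of independent null sets is null. The list is finite, so for every $\epsilon>0$ there is $t>0$ with $m_1(t)\ge m_1-\epsilon m$ for large $n$. Thus $\hat m_1\ge m_1-o_p(m)$ if $r=0$.

### 2.5 *Stable bounds*

A self-contained bound cannot use a variable that may be non-null to locate an interaction among other variables. Independence of the complete rows does permit this. Call a sequence of valid bounds *stable* if replacing one column changes the bound by at most a constant $K$ that does not depend on $n$. The parameter $m_1$ has the analogous property with $K=1$. The relevant quantity is now
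$$\bar m_1(t)=\tau\{B:B\text{ non-null},\ B\subseteq C\text{ for some }C\text{ with }s(C)\ge t\},$$
which lies between $m_1(t)$ and $m_1$.

For fixed $d$, replace $R^\pi_{d,u}$ in §2.3 by
$$\bar R^\pi_{d,u}=\max_{\mathcal D}\sum_{C\in\mathcal D}\tau\{B:\emptyset\ne B\subseteq C,\ \Delta^\pi(B)\ge1/d\},$$
where $\mathcal D$ runs over all families of disjoint members of $\mathcal E$. Let $\bar G_{d,u}$ be the corresponding quantile, and put $\hat m_1^{(d)}=\max_{u\in U_d}(\bar R_{d,u}-\bar G_{d,u})_+$.

**Theorem 4.** *(a) The bound $\hat m_1^{(d)}$ is valid under arbitrary dependence and is stable with $K=2d$.*

*(b) Let Assumption 1 hold, and let Assumption 2 hold with one list and no exceptional variables. If $t>r$ or $t=r=\infty$, then $\hat m_1^{(d)}\ge\bar m_1(t)-o_p(m)$ for every sufficiently large fixed $d$.*

*(c) Under Assumptions 1 and 2, every stable sequence of bounds satisfies $\limsup\mathrm{pr}\{\tilde m_1>\bar m_1(r)+\epsilon m\}\le\alpha$ for every $\epsilon>0$.*

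We do not know the limit for valid bounds that are neither self-contained nor stable.

### 2.6 *A vanishing proportion of false null hypotheses*

Fix $k\ge2$, $\beta\in(0,1)$ and a distribution $P$ on $\mathbb R$. Let $Q_0\ne Q_1$ be regular distributions on $\mathbb R^k$ under each of which any $k-1$ components are independent with distribution $P$. Suppose that there are $\lfloor m^{1-\beta}\rfloor$ independent blocks of this type, and that all other variables are independent with distribution $P$. Then $m_1=\lfloor m^{1-\beta}\rfloor$. Put
$$I=\sum_{y=0}^1\nu_yD(Q_y\,\|\,P^{\otimes k}),\qquad \gamma=k-2+\max(1,2\beta).$$

**Theorem 5.** *In this model let Assumption 1 hold with $0<r<\infty$.*

*(a) If $I>\gamma r$, then the estimator (2.5), with $\mathcal E$ restricted to sets of size $k$, satisfies $\hat m_1/m_1\ge1-o_p(1)$. This bound is both self-contained and stable.*

*(b) If $I<\gamma r$, then every self-contained or stable sequence of bounds satisfies $\limsup\mathrm{pr}(\tilde m_1>\epsilon m_1)\le\alpha$ for every $\epsilon>0$.*

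Formally setting $k=1$ gives the exponent $(2\beta-1)_+$ of Meinshausen & Rice (2006). For $k\ge2$, an additional $(k-1)I^{-1}\log m$ observations are needed at every sparsity.

Counting nevertheless remains easier than testing the sets one at a time. By Stein's lemma, a test of a single $k$-tuple with power bounded away from zero has size at least $e^{-nI-o(n)}$ under independence. Applied to all $k$-tuples, it makes at least $m^{k-I/r-o(1)}$ false rejections on average. If $\gamma<I/r<k-1+\beta$, this far exceeds $m_1$, while nearly all of $m_1$ can still be certified.

## 3 NUMERICAL EXAMPLE

Let the variables form independent Gaussian triples with standard normal margins, and let $\nu_0=\nu_1=1/2$. Take $(\rho_{12},\rho_{13},\rho_{23})$ to be $(0.6,0.6,0)$ in class 0 and $(-0.6,-0.6,0.2)$ in class 1. All three pairs are non-null, so $m_1=2m/3$.

By (2.2), the pair $\{2,3\}$ has strength $0.010$, the other two pairs have strength $0.223$, and the triple has strength $0.279$. Table 1 gives the resulting limits. They follow from Theorems 2–4 and are not simulated.

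Table 1: *Largest fraction of $m_1$ that can be certified asymptotically. Thresholds are rounded to three decimals.*

| | $r<0.010$ | $0.010<r<0.279$ | $r>0.279$ |
|---|---|---|---|
| Self-contained bounds | 1 | 1/2 | 0 |
| Stable bounds | 1 | 1 | 0 |

In the middle range the triples can be located, but only with the help of their first variable. Once the first variables are deleted, no self-contained bound can certify a positive proportion of false null hypotheses among the others. Symmetric closed testing that tests each set on its own columns therefore loses half of $m_1$, whichever tests it uses.

## APPENDIX

### *Proofs*

**Lemma A1.** *Fix $d$ and $u<\infty$. There is a constant $K_d$ such that, if $|C|\le d$ and $C$ splits into $k\ge2$ parts that are independent in each class, then*
$$\mathrm{pr}\{\hat s(C)\ge u\}\le(n+1)^{K_d}e^{-n'(k-1)u}.$$
*Moreover, uniformly over all data and all $|C|\le d$, the fraction of $\pi$ with $\Delta^\pi(C)\ge1/d$ is $O(n^{-1/2})$.*

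*Proof.* Let $p_y$ and $\hat p_y$ be the true and empirical discretised distributions on $C$, and let $n_y'$ be the class sizes in the first part. Among product distributions over the $k$ parts, $D(\hat p_y\|\cdot)$ is minimised by the product of the marginals of $\hat p_y$. Since $p_y$ is a product, $\hat s(C)\ge u$ implies
$$\sum_y n_y'D(\hat p_y\|p_y)\ge n'(k-1)u.$$
Each value of $(\hat p_0,\hat p_1)$ has probability at most $\exp\{-\sum_yn_y'D(\hat p_y\|p_y)\}$, and there are at most $(n+1)^{K_d}$ values.

For the second claim, take $\pi$ uniform. In each of the finitely many cells, the difference between the two empirical frequencies has mean zero and variance $O(n^{-1/2})$. Chebychev's inequality applies. $\square$

*Proof of Theorem 2.* Fix $\epsilon$ and the corresponding blocks. Let $\mathcal H$ be the family of non-null sets of strength at least $t$ that lie within a block. A set that avoids the exceptional variables and meets two blocks has strength zero. Hence
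$$m_1(t)\le\tau(\mathcal H)+\epsilon m,\qquad |\mathcal H|=O(m).$$

If $r<\infty$, fix a finite $t'\in(r,t)$. The discretisations are nested and generate the Borel sets, so discretised divergences and total variation distances converge to the true ones. As the list is finite, every large enough $d$ has the following properties: it is at least the largest block size; every member of $\mathcal H$ has discretised strength above $t'$ and discretised distance above $1/d$ between the classes; and $U_d$ contains some $u\in(r,t']$. If $r=\infty$, then $\mathcal H$ consists of singletons, and we take $u=\infty$ and impose only the conditions on block size and distance.

By the law of large numbers, each member of $\mathcal H$ belongs to $\mathcal F$ with probability tending to one, uniformly. Thus $R_{d,u}\ge\tau(\mathcal H)-o_p(m)$.

Let $N$ be the number of members of $\mathcal E$ that avoid the exceptional variables and meet at least two blocks. If $u=\infty$, then $N=0$. Otherwise, since $O(m^k)$ sets meet exactly $k$ blocks and $u>r$, Lemma A1 gives
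$$E(N)\le O(m)(n+1)^{K_d}\sum_{k=2}^d(me^{-n'u})^{k-1}=o(m).$$
Let $H^\pi$ be the number of sets $C$ within blocks for which $\Delta^\pi(C)\ge1/d$. Then $R^\pi_{d,u}\le\epsilon m+N+H^\pi$. By Lemma A1 the average of $H^\pi$ over $\pi$ is $o(m)$, and by Markov's inequality so is its upper $\alpha_d$-quantile. Hence $G_{d,u}\le\epsilon m+o_p(m)$, and $\hat m_1\ge m_1(t)-2\epsilon m-o_p(m)$. As $\epsilon$ is arbitrary, the claim follows. $\square$

For disjoint sets $C_1,\ldots,C_k$ and $J\subseteq\{1,\ldots,k\}$, write $I_J=I(\{C_j:j\in J\})$. The next lemma is known (Narayanan, 1991; Chan et al., 2016), and we include its short proof.

**Lemma A2.** *Let $t\in(0,\infty]$. Every nonempty subset of a regular block has a partition $C_1,\ldots,C_k$ such that (a) $s(C_j)\ge t$ for all $j$; (b) $I_J<(|J|-1)t$ whenever $|J|\ge2$; and (c) each of its subsets of strength at least $t$ lies in one part.*

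*Proof.* All the divergences are finite, by (i). For $t=\infty$ take singletons. Otherwise, among the partitions minimising $I(\mathcal P)-t|\mathcal P|$, take one with the fewest parts. Splitting a part according to $\mathcal Q$ changes the criterion by $I(\mathcal Q)-t(|\mathcal Q|-1)$, which gives (a). Merging the parts in $J$ changes it by $t(|J|-1)-I_J$, which must be positive; this is (b). If $C$ meets exactly the parts in $J$ and $|J|\ge2$, then $(|J|-1)s(C)\le I_J$, because marginalising cannot increase a divergence. With (b), this gives (c). $\square$

For the main lemma, fix a regular pair $(Q_0,Q_1)$ and disjoint sets $C_1,\ldots,C_k$ of its components. Let $Z_j$ be the $n\times|C_j|$ data matrix on $C_j$, with distribution $\mu_j$, and regard it as a single *point of kind $j$*. A configuration is a finite multiset of points, and $+$ denotes union with multiplicity. Put $Z=Z_1+\cdots+Z_k$.

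Let $\Xi(\lambda)$ be the union of a Poisson$(\lambda)$ number of independent copies of $Z$. Let $\Pi(\lambda)$ be the union over $j$ of independent Poisson processes with intensities $\lambda\mu_j$. Processes that are added together are independent.

**Lemma A3.** *Let Assumption 1 hold with $r>0$, and suppose that $I_J<(|J|-1)r$ whenever $|J|\ge2$. Fix $\delta\in(0,1/3)$. Then*
$$E\psi\{\Xi(\lambda)+\Pi(\sigma)\}\ \ge\ E\psi[\Pi\{(1-3\delta)\lambda+\sigma\}]-o(1),$$
*uniformly over $0\le\lambda\le m$, $\sigma\ge\delta m$ and all universally measurable $\psi$ with values in $[0,1]$ that are nondecreasing under addition of points.*

*Proof.* We exchange independent points for whole blocks continuously. The idea is that the reservoir $\Pi(\sigma)$ already offers a typical point many chance partners that resemble its true ones. Atypical points must be accounted for as well, because $\psi$ may react to the loss of a single point. This is done in Step 2.

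*Step 1: a typical event.* Let $L_J$ be the density of $(Z_j)_{j\in J}$ with respect to $\bigotimes_{j\in J}\mu_j$. We claim that, for some $\eta>0$, the event
$$T=\{L_J\le m^{|J|-1-\eta}\text{ for all }|J|\ge2\}$$
satisfies $\mathrm{pr}(T^c)=O(m^{-\eta})$.

The density $L_J$ is a product over rows. A row of class $y$ contributes the factor $g_y=c_{\cup_{j\in J}C_j}/\prod_{j\in J}c_{C_j}$, where $c_U$ is the density in (i) for the marginal of $Q_y$ on $U$. By Jensen's inequality, $E(c_U^a)\le E(c^a)$, and $E(c_U^{-a'})\le1$ for $0\le a'\le1$. By Hölder's inequality, $E(g_y^{a'})<\infty$ for small $a'>0$. It follows that
$$\frac1{a'}\sum_y\nu_y\log E(g_y^{a'})\to I_J\qquad(a'\downarrow0).$$
Since $I_J<(|J|-1)r$, there are $a'\in(0,1)$ and $\eta'>0$ such that $E(L_J^{a'})\le m^{a'(|J|-1-2\eta')}$ for all $|J|\ge 2$ and large $n$. Markov's inequality gives the claim with $\eta=a'\eta'$.

*Step 2: atypical points.* The inequality in (ii) extends to products of independent rows, by Minkowski's integral inequality. Take for $q$ the larger of the exponents of the two classes. Then, for $i\ne j$, measurable $B$ and $\zeta>0$,
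$$\mu_j\{x:\mathrm{pr}(Z_i\in B\mid Z_j=x)>\zeta\}\le\zeta^{-2}\mu_i(B)^{2/q}. \tag{A.1}$$
Choose an integer $h\ge1$ with $\eta(2/q)^h>1$, and define
$$B_j^0=\{x:\mathrm{pr}(T^c\mid Z_j=x)>\delta\},$$
$$B_j^{l+1}=\{x:\mathrm{pr}(Z_i\in B_i^l\text{ for some }i\ne j\mid Z_j=x)>\delta/h\}\qquad(0\le l<h).$$
By Step 1, (A.1) and induction, $\mu_j(B_j^l)=O(m^{-\eta(2/q)^l})$. In particular,
$$\mu_j(B_j^h)=o(1/m). \tag{A.2}$$

Define the level of a point $x$ of kind $j$ as the largest $l<h$ with $x\in B_j^l$, or as $-1$ if there is none. Let $W_j$ be the event that $Z_j$ has nonnegative level and every other $Z_i$ has a strictly smaller level. Let $W_0$ be the event that $T$ occurs and all levels are $-1$. The events $W_0,\ldots,W_k$ are disjoint. Put
$$w_j(x)=\mathrm{pr}(W_j\mid Z_j=x),\qquad w_{0j}(x)=\mathrm{pr}(W_0\mid Z_j=x).$$

Suppose that $x\notin B_j^h$ has level $l_0$. Then $x\notin B_j^{l+1}$ for all $l$ with $\max(l_0,0)\le l<h$. Given $Z_j=x$, the probability that another point has level at least $\max(l_0,0)$ is therefore at most $\delta$. If $l_0\ge0$, this gives $w_j(x)\ge1-\delta$. If $l_0=-1$, then also $x\notin B_j^0$, and so $w_{0j}(x)\ge1-2\delta$. In either case,
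$$w_j(x)+w_{0j}(x)\ge1-2\delta\qquad(x\notin B_j^h). \tag{A.3}$$

*Step 3: chance partners.* For $j\ge2$, let $f_j$ be the density, with respect to $\mu_1\otimes\cdots\otimes\mu_j$, of the measure $\mathrm{pr}\{(Z_1,\ldots,Z_j)\in\cdot\,,\ W_0\}$. For $J\subseteq\{1,\ldots,j-1\}$, let $f_{j,J}(z_J,x)$ be its marginal on $J\cup\{j\}$. Since $W_0\subseteq T$, for nonempty $J$ we have, almost everywhere,
$$f_{j,J}\le L_{J\cup\{j\}}\,1\{L_{J\cup\{j\}}\le m^{|J|-\eta}\}\le m^{|J|-\eta}.$$

Write $\Pi(\sigma)$ as the union of $N=\lceil(\log m)^2\rceil$ independent copies of $\Pi(\sigma/N)$. For each copy, form
$$Y_j(x)=(N/\sigma)^{j-1}\sum f_j(z_1,\ldots,z_{j-1},x),$$
where the sum is over all choices from that copy of one point $z_i$ of each kind $i<j$.

We use the Mecke formula (Last & Penrose, 2017, Ch. 4). It states that, for a Poisson process $\Pi$ with intensity $\Lambda$ and nonnegative $F$,
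$$E\sum_{z\in\Pi}F(z,\Pi)=\int E\{F(z,\Pi+z)\}\,\Lambda(dz).$$
Applied to each kind, it gives, for $\mu_j$-almost every $x$, that $E\{Y_j(x)\}=w_{0j}(x)$ and
$$\mathrm{var}\{Y_j(x)\}=\sum_{J\ne\emptyset}\Big(\frac N\sigma\Big)^{|J|}\int f_{j,J}(z_J,x)^2\prod_{i\in J}\mu_i(dz_i)\le\sum_{J\ne\emptyset}\Big(\frac N\delta\Big)^{|J|}m^{-\eta}=o(1).$$
Hence $E\{Y_j(x)^2\}\le2$ for large $n$.

Let $\bar Y_j(x)$ be the average over the $N$ copies, and put $\bar Y_1=w_{01}$. For $Y\ge0$ and $\zeta>0$, we have $E(e^{-\zeta Y})\le\exp\{-\zeta E(Y)+\zeta^2E(Y^2)/2\}$. Taking $\zeta=\delta/2$ gives
$$\mathrm{pr}\{\bar Y_j(x)<w_{0j}(x)-\delta\}\le e^{-N\delta^2/4}=o(1/m). \tag{A.4}$$

*Step 4: interpolation.* For $\theta\in[0,1]$, put
$$\omega_\theta=\Xi(\theta\lambda)+\Pi\{(1-\theta)(1-3\delta)\lambda\}+\Pi(\sigma).$$
For a point $x$, let $D_x(\omega)=\psi(\omega+x)-\psi(\omega)$, which lies in $[0,1]$. Differentiating the Poisson probabilities gives, with $Z$ independent of $\omega_\theta$,
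$$\frac d{d\theta}E\psi(\omega_\theta)=\lambda E\{\psi(\omega_\theta+Z)-\psi(\omega_\theta)\}-(1-3\delta)\lambda\sum_{j=1}^k\int E\{D_x(\omega_\theta)\}\,\mu_j(dx). \tag{A.5}$$
On $W_j$ we keep only the point $Z_j$, and on $W_0$ we add the points one at a time. By monotonicity,
$$\psi(\omega+Z)-\psi(\omega)\ge\sum_{j=1}^k1_{W_j}D_{Z_j}(\omega)+1_{W_0}\sum_{j=1}^kD_{Z_j}(\omega+Z_1+\cdots+Z_{j-1}).$$
The Mecke formula, applied to each copy of $\Pi(\sigma/N)$ inside $\omega_\theta$, shows for $j\ge2$ that
$$\int f_j(z_1,\ldots,z_{j-1},x)\,E\{D_x(\omega_\theta+z_1+\cdots+z_{j-1})\}\prod_{i<j}\mu_i(dz_i)=E\{\bar Y_j(x)D_x(\omega_\theta)\}.$$
Consequently,
$$E\{\psi(\omega_\theta+Z)-\psi(\omega_\theta)\}\ge\sum_{j=1}^k\int E\big[\{w_j(x)+\bar Y_j(x)\}D_x(\omega_\theta)\big]\,\mu_j(dx).$$
By (A.2)–(A.4), the factor $w_j(x)+\bar Y_j(x)$ is at least $1-3\delta$ outside a set of $\mu_j\otimes\mathrm{pr}$-measure $o(1/m)$. Since $0\le D_x\le1$ and $\lambda\le m$, the derivative (A.5) is at least $-o(1)$, uniformly in $\theta,\lambda,\sigma$ and $\psi$. Integration over $\theta$ completes the proof. $\square$

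The use of a reservoir is familiar as sprinkling in percolation theory. Comparison of point processes through the rate at which points are added is also classical; see Georgii & Küneth (1997).

Given a bound $\tilde m_1$ and a multiset $\omega$ of columns, let $\phi_v(\omega)=1$ if $\omega$ can be completed to an $n\times m$ matrix on which $\tilde m_1>v$, and let $\phi_v(\omega)=0$ otherwise. In particular, $\phi_v(\omega)=0$ if $\omega$ has more than $m$ columns. The function $1-\phi_v$ is nondecreasing under addition of columns.

**Lemma A4.** *The function $\phi_v$ is universally measurable. Let $\omega$ follow the model of §2.1 with $m'$ variables and $m_1'$ false null hypotheses. Then $E\phi_v(\omega)\le\alpha$ if either (a) $\tilde m_1$ is self-contained, $m_1'=0$ and $v\ge m-m'$; or (b) $\tilde m_1$ is stable with constant $K$ and $v\ge m_1'+K(m-m')$.*

*Proof.* We may assume $m'\le m$. The set $\{\phi_v=1\}$ is the projection of a Borel set. Such a projection is universally measurable and admits a universally measurable selection (Kechris, 1995, Theorems 21.10 and 18.1).

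For (a), complete $\omega$ by selected columns that make $\tilde m_1>v$ whenever this is possible, and by zero columns otherwise. Apply (2.4) with $\mathcal S$ the original columns.

For (b), complete $\omega$ by zero columns. The result follows the model of §2.1 with $m_1'$ false null hypotheses. If $\phi_v(\omega)=1$, the bound on this matrix exceeds $v-K(m-m')\ge m_1'$. By validity, this has probability at most $\alpha$. $\square$

*Proof of Theorem 3.* If $r=0$, the claim follows from validity. Let $r>0$, and fix $\epsilon$ and the corresponding list. Let there be $M_e$ blocks of type $e$, each of size $b_e\le b$.

In a block of type $e$, choose a smallest set $A_e$ that meets all its non-null subsets of strength at least $r$. The blocks are disjoint, so $\sum_eM_e|A_e|\le m_1(r)$. Partition the rest of the block by Lemma A2 with $t=r$, ignoring types for which nothing remains. Each part has strength at least $r$ and avoids $A_e$, so each part is null. By Lemma A2(b), Lemma A3 applies to these parts.

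For small $\delta>0$, put $\sigma=\delta m$ and $\lambda_e=M_e-(b+1)\delta m$, and discard the types with $\lambda_e<0$. Summing over the remaining types, let
$$\Omega=\sum_e\{\Xi_e(\lambda_e)+\Pi_e(\sigma)\},\qquad\Omega'=\sum_e\Pi_e\{(1-3\delta)\lambda_e+\sigma\}.$$
To generate the term of type $e$ in $\Omega$, use one block for each copy of $Z$, and one further block for each point of $\Pi_e(\sigma)$. The number of blocks needed is Poisson with mean at most $M_e-\delta m$. It is therefore at most $M_e$ with probability tending to one. Hence $\Omega$ can be coupled with the data so that, with probability tending to one, its columns are among those of the data.

Apply Lemma A3 to $1-\phi_v$, one type at a time and conditionally on the other types. For any $v$, this gives
$$\mathrm{pr}(\tilde m_1>v)\le E\phi_v(\Omega)+o(1)\le E\phi_v(\Omega')+o(1). \tag{A.6}$$

With probability tending to one, the number $m'$ of columns in $\Omega'$ satisfies
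$$m'\ge\sum_eM_e(b_e-|A_e|)-K'\delta m\ge m-m_1(r)-\epsilon m-K'\delta m,$$
where $K'$ depends only on the list. Choose $\delta$ with $K'\delta\le\epsilon$, and put $v=m_1(r)+2\epsilon m$. Given the Poisson counts, $\Omega'$ consists of independent null parts and so has no false null hypotheses. By Lemma A4(a), $E\phi_v(\Omega')\le\alpha+o(1)$. As $\epsilon$ is arbitrary, (A.6) proves the theorem. $\square$

*Proof of Theorem 4.* (a) Let $\mathcal S$ be a largest null set. Define $\bar V^\pi$ like $\bar R_{d,u}^\pi$, but with $B\subseteq C\cap\mathcal S$. The members of $\mathcal D$ are disjoint, so $\bar V^\pi\le\bar R^\pi_{d,u}\le m_1+\bar V^\pi$. Given the first part of the sample, $\bar V^\pi$ depends only on the second part of the columns in $\mathcal S$. Validity follows as in Theorem 1.

Replacing a column affects at most one member of any $\mathcal D$, and that member contributes at most $d$. So each $\bar R^\pi_{d,u}$, and hence $\bar G_{d,u}$, changes by at most $d$.

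(b) Partition every block by Lemma A2 at level $t$. By parts (a) and (c) of that lemma, $\bar m_1(t)$ is the sum over all parts $C$ of $\tau\{B\subseteq C:B\text{ non-null}\}$. Choose $d$ and $u$ as in the proof of Theorem 2, imposing the condition on strength for all parts and the condition on distance for all their non-null subsets. Taking for $\mathcal D$ the parts that belong to $\mathcal E$ gives $\bar R_{d,u}\ge\bar m_1(t)-o_p(m)$. With $N$ and $H^\pi$ as in that proof, $\bar R^\pi_{d,u}\le dN+H^\pi$. Hence $\bar G_{d,u}=o_p(m)$.

(c) The case $r=0$ again follows from validity. For $r>0$, repeat the proof of Theorem 3 with every $A_e$ empty. The derivation of (A.6) did not require the parts to be null. With probability tending to one, $\Omega'$ has at least $m-2\epsilon m$ columns and at most $M_e$ copies of each part of type $e$. Given such counts, its parts are independent, so its number of false null hypotheses is at most
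$$\sum_eM_e\sum_{C\text{ part of type }e}\tau\{B\subseteq C:B\text{ non-null}\}\le\bar m_1(r).$$
Apply Lemma A4(b) with $v=\bar m_1(r)+2K\epsilon m$. $\square$

*Proof of Theorem 5.* (a) The proof of Theorem 1 is unaffected by the restriction on $\mathcal E$. Replacing a column changes each $R^\pi_{d,u}$ by at most one, so the bound is also stable.

Every partition of a block into two or more parts has $I(\mathcal P)=I$, so the block has strength $I/(k-1)$. As in the proof of Theorem 2, choose $d\ge k$ and $u\in U_d$ such that $(k-1)u>\gamma r$ and each block belongs to $\mathcal F$ with probability tending to one. Any other set of size $k$ has independent components. By Lemma A1, it belongs to $\mathcal E$ with probability at most $p=m^{-\gamma-\eta}$, for some $\eta>0$ and large $n$.

Let $N$ count the members of $\mathcal E$ that meet a block without being one. Since $\gamma\ge k-1$,
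$$E(N)\le km_1m^{k-1}p=o(m_1).$$
Let $V^\pi=\tau\{C\in\mathcal F^\pi:C\text{ meets no block}\}$, and let $H^\pi$ count the blocks with $\Delta^\pi\ge1/d$. Then
$$R_{d,u}\ge V+m_1-o_p(m_1),\qquad R^\pi_{d,u}\le V^\pi+N+H^\pi .$$
By Lemma A1, the average of $H^\pi$ over $\pi$ is $o(m_1)$.

The variable $V^\pi$ is a function of independent columns and has the same distribution for every $\pi$. Resampling one column changes it by at most one, and only if that column lies in a member of $\mathcal E$ before or afterwards. By the Efron–Stein inequality and $\gamma\ge k-2+2\beta$,
$$\mathrm{var}(V^\pi)\le m^kp=o(m_1^2).$$
Thus $V=E(V)+o_p(m_1)$, and for each $\epsilon>0$ the expected fraction of $\pi$ with $V^\pi>E(V)+\epsilon m_1$ tends to zero. Hence $G_{d,u}\le E(V)+o_p(m_1)$, and the claim follows.

(b) Suppose first that $\beta<1/2$, so that $I<(k-1)r$. Lemma A3 applies to the $k$ single components of a block, because $I_J=0$ for $|J|<k$. Every $\mu_j$ equals $P^{\otimes n}$. For small $\delta$, take
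$$\lambda=(1-\delta)m_1,\qquad\sigma=(m-km_1-\delta m_1)/k.$$
Draw $\Xi(\lambda)$ from the blocks and $\Pi(\sigma)$ from the other variables. Since $m_1/m^{1/2}\to\infty$, the data contain $\Xi(\lambda)+\Pi(\sigma)$ with probability tending to one. For the same reason, $\Pi\{(1-3\delta)\lambda+\sigma\}$ has at least $m-(4k+2)\delta m_1$ columns with probability tending to one, and these columns are jointly null. For $\delta$ small enough, the argument for (A.6) and Lemma A4 give the claim.

Now let $\beta\ge1/2$. Let $L$ be the density of the data of one block with respect to $k$ independent columns with distribution $P^{\otimes n}$. By the law of large numbers, the event $T=\{L\le m^{\gamma-\eta}\}$ has probability tending to one for some $\eta>0$. Condition on which blocks satisfy $T$, and discard the $o_p(m_1)$ that do not. The retained blocks are independent, with density $f=L1_T/\mathrm{pr}(T)$.

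A marginal of $f$ on fewer than $k$ columns is the conditional probability of $T$ given those columns, divided by $\mathrm{pr}(T)$. Its variance is at most $\mathrm{pr}(T^c)/\mathrm{pr}(T)=o(1)$. The variance of $f$ itself is at most $\sup f\le2m^{\gamma-\eta}$.

Put one retained block and the $m-km_1$ independent columns in random order. The resulting density, relative to independent columns, is a $U$-statistic whose kernel is the symmetrisation of $f$. By Hoeffding's variance formula, its variance is
$$o(m^{-1})+O(m^{\gamma-\eta-k})=o(m_1^{-2}),$$
since $m_1\le m^{1/2}$ and $\gamma-k=2\beta-2$. Replacing that block by $k$ independent columns therefore changes the distribution of the unordered data by $o(1/m_1)$ in total variation.

Replace the retained blocks one at a time. The total change is $o(1)$, and the result consists of $m-o_p(m_1)$ jointly null columns. Lemma A4 with $v=\epsilon m_1$ completes the proof. $\square$
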